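# How Far Can the Prior Move from a Gaussian Before Flow Matching Paths Stop Memorizing?

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a Gaussian prior and a finite training set, the optimal Flow Matching velocity field carries almost every noise sample along a unique path to a training point. We determine which small perturbations of the prior preserve this picture. It persists if the data are collinear or if the perturbation has an Osgood modulus of continuity. For every other dataset and modulus, we construct an arbitrarily small perturbation for which no deterministic flow generates the marginal probability path. Three data points in the plane suffice. For data in convex position, the generated point cannot be a function of the noise, and a set of noise samples of positive probability starts solutions that stay away from all training points. In high dimension, this probability can approach one while the $\chi^2$-divergence of the prior from the Gaussian approaches zero.

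## 1 Introduction

Flow Matching models [2, 3] generate data by solving an ordinary differential equation (ODE) from a random initial point. Gao and Li [1] studied the optimal velocity field for a finite training set. For a Gaussian prior, their Theorem 4.6 and the discussion after it say that generation paths end at training points, apart from an event of probability zero. Their Theorem 4.5, on the emergence of hierarchies, instead concerns the optimal flow of an arbitrary prior on a bounded convex set. They connect the two settings by observing that a Gaussian is close to such a prior.

We ask how far the Gaussian assumption can be relaxed. The velocity field has an explicit formula for every prior, and it always satisfies the continuity equation. The formula is also rigid: it uses only finitely many translates of one time-independent density. One might therefore expect every continuous positive prior to have a memorizing flow. We show that two of these translates can already run an infinite sequence of alternating shears, with the others supplying a clock.

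The paper has three contributions.

- **A sharp threshold for the existence of the optimal flow.** All sufficiently small perturbations with modulus $\omega$ admit a flow map if and only if the data are collinear or $\int_0^1 d\varrho/\omega(\varrho)=\infty$.
- **The same threshold for pathwise memorization.** For three or more points in convex position, every non-Osgood modulus allows paths that branch toward different training points, and paths that reach none.
- **Failure with probability close to one.** In high dimension, most noise samples can start a non-memorizing path, even when a sample of the prior is nearly indistinguishable from a Gaussian sample.

## 2 Related Works

**Memorization under a Gaussian prior.** Wan et al. [4] and Baptista et al. [5] analyze the late-time absorption of paths by training points. Pierret et al. [6] study the resulting partition of noise space. Biccari et al. [7] show that every path converges and that its limit is almost surely a training point. These works all use Gaussian noise.

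**Existence of rectified flows.** Liu et al. [3] assume unique solvability of the ODE, and sufficient conditions appear in [8, 10]. Hertrich et al. [8] show that the dependent coupling $X_1=-X_0$ has no flow. Chambolle and Hertrich [9] use weak rectified couplings to cover such cases. To our knowledge, no finite-dimensional example was known for the independent coupling with a continuous positive prior.

**Rough transport.** Obtaining non-uniqueness by unmixing from infinitely fine scales is an idea of Depauw [11]. Cascades of alternating shears appear in [12, 13]. Pappalettera [14] constructs Hölder divergence-free fields with no measure-preserving selection of solutions. Colombo and Kumar [15] prove that the Osgood condition is sharp for uniqueness with divergence-free fields. We borrow the cascade idea, and analyze it with a growth estimate of the type used for billiards [16]. In those works the velocity field is chosen freely. Here only the prior can be chosen, and the data are prescribed.

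**Notations.** The data $\mathcal Y=\{y^1,\dots,y^N\}\subset\mathbb R^d$ consist of $N\ge2$ distinct points with minimum distance $M$. We write $\mathcal V=\operatorname{span}\{y^i-y^j\}$ and $D=\dim\mathcal V$. A *vertex* is an extreme point of $\operatorname{conv}\mathcal Y$. The data are in *convex position* if all of them are vertices. The standard Gaussian density is $\gamma$, and $|\cdot|$ denotes Euclidean norm or Lebesgue measure.

## 3 Preliminaries

### 3.1 The Optimal Velocity Field

Let $X_0\sim p_0$, and let $Y$ be uniform on $\mathcal Y$ and independent of $X_0$. Let $p_t$ be the law of $X_t=(1-t)X_0+tY$. For a positive density $p_0$, Bayes' rule gives the optimal field

$$
v_t^*(x)=\mathbb E[Y-X_0\mid X_t=x]=\sum_i w_i\,\frac{y^i-x}{1-t},\qquad w_i\propto p_0\Big(\frac{x-ty^i}{1-t}\Big).
$$

In the variables $\lambda=t/(1-t)$ and $z=x/(1-t)$, the ODE $\dot\phi_t=v_t^*(\phi_t)$ becomes

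$$
\frac{dz}{d\lambda}=\frac{\sum_i p_0(z-\lambda y^i)\,y^i}{\sum_i p_0(z-\lambda y^i)}. \tag{1}
$$

The marginal density becomes $N^{-1}\sum_i p_0(z-\lambda y^i)$, and $\phi_t/t=z/\lambda$. The field in (1) is bounded and is unchanged when $p_0$ is multiplied by a constant. We call a prior *admissible* if it is continuous and $\gamma/2\le p_0\le2\gamma$.

### 3.2 Paths, Samplers and Flow Maps

A *generation path* is a $C^1$ solution of the ODE on $[0,1)$. An *exact sampler* is a probability law on generation paths with marginals $p_t$. A *flow map* is an exact sampler under which the path is a measurable function of $\phi_0$.

The superposition principle [17, Theorem 8.2.1] applies to a weakly continuous probability solution of the continuity equation with square-integrable velocity. It states that such a solution is the family of marginals of a law on ODE solutions. Since $\int|v_t^*|^2dp_t\le\mathbb E|Y-X_0|^2$, every admissible prior has an exact sampler. The same bound gives finite expected path length. Under any exact sampler, the endpoint $\phi_1$ therefore exists almost surely and is uniform on $\mathcal Y$.

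### 3.3 Moduli of Continuity

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Set

$$
\|h\|_\omega=\sup|h|+\sup_{x\ne x'}\frac{|h(x)-h(x')|}{\omega(|x-x'|)}.
$$

The modulus is *Osgood* if $\int_0^1d\varrho/\omega(\varrho)=\infty$. Near zero, $\varrho\log(1/\varrho)$ is Osgood and $\varrho\log^2(1/\varrho)$ is not.

## 4 The Threshold for Memorization

This section states the main results. All proofs are in Appendix A. We start with the positive side, which follows from classical arguments.

**Proposition 4.1 (Priors that preserve memorization).** *Let $p_0$ be admissible. Suppose that $D=1$, or that $\|p_0/\gamma-1\|_\omega<\infty$ for an Osgood modulus $\omega$. Then each noise sample starts exactly one generation path. These paths form a flow map and almost surely end in $\mathcal Y$.*

Our main theorem shows that neither condition can be weakened on these scales.

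**Theorem 4.2 (Failure beyond the Osgood threshold).** *Let $D\ge2$, let $\omega$ be any non-Osgood modulus, and let $\varepsilon>0$. There is an admissible prior with $\|p_0/\gamma-1\|_\omega\le\varepsilon$, proportional to $\gamma$ outside a compact set, such that:*

*(i) No flow map exists. This remains true after restricting $p_0$ to a sufficiently large ball and renormalizing.*

*If the data are in convex position, the prior can be chosen so that, for some $\pi>0$, we also have:*

*(ii) Every exact sampler satisfies $\mathbb P(\phi_1\ne F(\phi_0))\ge\pi$ for every Borel function $F$.*

*(iii) With probability at least $\pi$, the noise sample starts a generation path satisfying*

$$
\liminf_{t\to1}\operatorname{dist}(\phi_t,\mathcal Y)\ge M/3. \tag{2}
$$

A few comments help to interpret the theorem.

- Convex position covers affinely independent data, data on a sphere and binary data.
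- Taking $\omega(\varrho)=\varrho\log^2(1/\varrho)$ near zero gives a prior that is Hölder continuous of every order below one.
- The truncated prior satisfies the support assumption of [1, Theorem 4.5]. Existence of the optimal flow is thus an additional hypothesis of that theorem.
- Exact samplers still reproduce the training distribution, and they give no mass to the paths in (iii). To do so they need randomness beyond the initial noise.

The probability $\pi$ may be very small. It can be amplified in high dimension while the prior stays statistically close to a Gaussian.

**Theorem 4.3 (Non-memorizing paths from most noise samples).** *For every $\varepsilon>0$ there are a dimension $d$, a dataset on a sphere, and a positive $\frac12$-Hölder prior with $\chi^2(p_0\,\|\,\gamma)\le\varepsilon$ for which the following holds. With probability at least $1-\varepsilon$, the noise sample starts a generation path satisfying (2).*

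Gao and Li [1, Theorem 5.5] compare learned and optimal flows started from the same noise. For our priors, increasingly accurate learned flows have no limit to compare with.

**Corollary 4.4 (Accurate learned flows do not converge).** *Take data in convex position and the prior constructed for Theorem 4.2(ii). Let $\hat v^n$ be locally Lipschitz fields with flows $\hat\phi^n$ on $[0,1)$. Suppose that $\hat v^n\to v^*$ locally uniformly, and that the law of $\hat\phi^n_t(X_0)$ converges weakly to $p_t$ for each $t<1$. Then, for each $t\in[2/3,1)$, no subsequence of $\hat\phi_t^n(X_0)$ converges in probability.*

## 5 The Perturbed Prior

Fix $z_0\in\mathbb R^d$ and put $a_i=z_0-y^i$. Near $(\lambda,z)=(1,z_0)$, equation (1) evaluates the prior only near the distinct points $a_i$, and we modify it there. Below, the constants $c,C,K,K',\eta$ depend only on the data and $z_0$.

### 5.1 A Single-Visit Property

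A change of the prior affects the velocity field at every time. The next lemma limits when a given path can encounter that change.

**Lemma 5.1 (Single visit).** *There is $K\ge1$ with the following property. Let the prior be admissible, let $0<\varrho\le1/K$, and let $z$ solve (1) with $|z(1)-z_0|\le\varrho$. Then $|z(\lambda)-\lambda y^i-a_j|>\varrho$ in each of these cases:*

- *$y^j$ is a vertex and $\lambda\le1-K\varrho$;*
- *$y^i$ is a vertex and $\lambda\ge1+K\varrho$.*

### 5.2 A Cascade of Shears

Let $R=13$ and $q(u)=\operatorname{dist}(u,\mathbb Z)$. For $k\ge0$, define maps of the plane by

$$
S_k(u_1,u_2)=\begin{cases}\big(u_1+5R^{-k}q(R^{k+1}u_2),\ u_2\big),&k\text{ even},\\[2pt] \big(u_1,\ u_2+5R^{-k}q(R^{k+1}u_1)\big),&k\text{ odd}.\end{cases}
$$

The displacements are summable, so $\Pi=\lim_n S_n^{-1}\circ\dots\circ S_0^{-1}$ exists as a uniform limit. It is continuous and commutes with integer translations.

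**Lemma 5.2 (The backward cascade merges typical points).** *There are random points $U,U'\in\mathbb R^2$, each uniform modulo $\mathbb Z^2$, with $\Pi(U)=\Pi(U')$. Their difference $W=U'-U$ satisfies*

$$
|W_1|\le3,\qquad |W_2|\le3/13,\qquad \mathbb P(W_1\ge1/4)\ge1/4.
$$

### 5.3 Encoding the Cascade in the Prior

Set

$$
\Gamma=\sum_i\gamma(a_i),\qquad m=\frac1\Gamma\sum_i\gamma(a_i)y^i,\qquad b_i=y^i-m,\qquad K'=1+K\max_i|b_i|.
$$

The vectors $b_i$ that belong to vertices span $\mathcal V$. When $D\ge2$, choose two vertices, labeled $1$ and $2$, with $b_1,b_2$ linearly independent. Write $x=u_1(x)b_1+u_2(x)b_2+x^\perp$ with $x^\perp\perp b_1,b_2$. Let $\chi(x)=\min\{1,(2-|x|)_+\}$.

**Definition 5.3 (Cascade prior).** Fix a non-Osgood modulus $\omega$, parameters $r,\ell,\delta>0$, and a phase $\theta\in[0,1)^2$. Take $r$ small enough that the closed balls of radius $2K'r$ around the $a_i$ are disjoint. First flatten the Gaussian:

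$$
\bar f(x)=\gamma(x)+\sum_i\chi\Big(\frac{x-a_i}{K'r}\Big)\big(\gamma(a_i)-\gamma(x)\big).
$$

Put $\ell_k=\ell R^{-k}$, $T_k=\ell_k/(\delta\omega(\ell_k))$ and $\tau_k=\sum_{j\ge k}T_j$. Monotonicity of $\omega$ gives

$$
\tau_0\le\frac{R}{(R-1)\delta}\int_0^\ell\frac{d\varrho}{\omega(\varrho)}\longrightarrow0\qquad(\ell\to0). \tag{3}
$$

Let $\beta_k$ be the symmetric triangular bump on $[\tau_{k+1},\tau_k]$ with integral one. Define

$$
\alpha_1(\tau,u)=\sum_{k\text{ even}}5\ell_k\beta_k(\tau)\,q\Big(\frac{u-\ell\theta_2}{\ell_{k+1}}\Big),\qquad
\alpha_2(\tau,u)=\sum_{k\text{ odd}}5\ell_k\beta_k(\tau)\,q\Big(\frac{u-\ell\theta_1}{\ell_{k+1}}\Big).
$$

With $u_j=u_j(x)$, set

$$
h_1(x)=\Gamma\chi(2x/r)\,\alpha_1(-u_1-u_2,\,u_2),\qquad h_2(x)=\Gamma\chi(2x/r)\,\alpha_2(-u_1-u_2,\,u_1).
$$

The *cascade prior* is $p_0=f/\int f$, where $f=\bar f+h_1(\cdot-a_1)+h_2(\cdot-a_2)$.

An *$\bar f$-path* is a solution of (1) with $\bar f$ in place of $p_0$. These paths are unique in both time directions, because $\bar f$ is positive and Lipschitz. For any path, define its exit offset

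$$
\zeta_+=z(1+Kr)-z_0-Kr\,m.
$$

**Proposition 5.4 (The noise does not determine the exit offset).** *There is $\eta>0$ such that the following holds whenever $r$ is small enough and*

$$
\max\{\ell/r,\ \tau_0/r,\ \delta\omega(\ell)\}\le\eta^2. \tag{4}
$$

*(a) The cascade prior is admissible, and $\|p_0/\gamma-1\|_\omega\le C\big(r+r/\omega(r)+\delta+\delta\omega(\ell)\big)$.*

*(b) Suppose the data are in convex position. For $\lambda\ge1+Kr$, any path with $|\zeta_+|\le\eta r$ coincides with the $\bar f$-path through $(1,z_0+\zeta_+)$.*

*(c) Let $L:\mathbb R^d\to\mathbb R^d$ be Borel, let $B$ be the open ball of radius $\eta r/2$ around $0$, and set*

$$
\Delta_L(e)=\big|\{\zeta\in B:L(\zeta+e)\ne L(\zeta)\}\big|,\qquad \xi=\ell(W_1b_1+W_2b_2).
$$

*There is a phase $\theta$ such that every exact sampler and every Borel $F$ satisfy*

$$
\mathbb P\big(|\zeta_+|\le\eta r,\ L(\zeta_+)\ne F(z(0))\big)\ge c\,\mathbb E\Delta_L(\xi). \tag{5}
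$$

The last ingredient turns an unpredictable endpoint into a path that avoids the data.

**Lemma 5.5 (Branching produces a non-memorizing path).** *For any admissible prior, property (ii) of Theorem 4.2 implies property (iii) with the same $\pi$.*

## 6 Conclusion

Near the Gaussian, the Osgood condition is the exact modulus threshold for the existence of the optimal flow on every non-collinear dataset. For non-collinear data in convex position, it is also the exact threshold for pathwise memorization. When some training points are not vertices, we prove only the nonexistence of a flow map, since a path may then meet the perturbation a second time. We leave (ii) and (iii) open for those datasets.

## References

[1] W. Gao, M. Li. How do Flow Matching models memorize and generalize in sample data subspaces? arXiv:2410.23594.

[2] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow Matching for generative modeling. ICLR, 2023.

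[3] X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.

[4] Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating Flow Matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.

[5] R. Baptista, A. Dasgupta, N. Kovachki, A. Oberai, A. Stuart. Memorization and regularization in generative diffusion models. arXiv:2501.15785.

[6] E. Pierret, J. Hertrich, S. Hurault, J. Delon. Tessellations of semi-discrete Flow Matching. arXiv:2605.07513.

[7] U. Biccari, J. Huang, K. Liu, E. Zuazua. Late-time dynamics of Flow Matching: distance geometry and learning. arXiv:2611.27653.

[8] J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. arXiv preprint, 2025.

[9] A. Chambolle, J. Hertrich. Limit points of reflow with minibatch optimal transport. arXiv:2608.07042.

[10] G. Mena, A. K. Kuchibhotla, L. Wasserman. Statistical properties of rectified flow. arXiv preprint, 2025.

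[11] N. Depauw. Non unicité des solutions bornées pour un champ de vecteurs BV en dehors d'un hyperplan. C. R. Math. 337, 2003.

[12] M. Colombo, G. Crippa, M. Sorella. Anomalous dissipation and lack of selection in the Obukhov–Corrsin theory of scalar turbulence. Ann. PDE 9, 2023.

[13] T. Elgindi, K. Liss. Norm growth, non-uniqueness, and anomalous dissipation in passive scalars. Arch. Ration. Mech. Anal. 248, 2024.

[14] U. Pappalettera. On measure-preserving selection of solutions of ODEs. arXiv preprint.

[15] R. Colombo, A. Kumar. Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields. arXiv preprint.

[16] N. Chernov, R. Markarian. *Chaotic Billiards*. AMS, 2006.

[17] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2008.

[18] P. Hartman. *Ordinary Differential Equations*. SIAM, 2002.

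**Roadmap.** Appendix A.1 proves the positive result. Appendices A.2–A.5 prove the statements of Section 5. Appendices A.6–A.8 deduce the main results.

## A Proofs

### A.1 Priors That Preserve Memorization

*Proof of Proposition 4.1.* It suffices to prove uniqueness of paths, since the exact sampler of Section 3.2 is then a flow map.

In the Osgood case, concavity gives $\omega(\varrho)\ge\omega(1)\varrho$ for $\varrho\le1$. Hence the field in (1) locally has a constant multiple of $\omega$ as its spatial modulus. Osgood's uniqueness theorem [18, Chapter III] applies.

If $D=1$, write $y^i=y^1+\mu_ie$. Every solution starting at $x$ has the form $z=x+\lambda y^1+u(\lambda)e$. The function

$$
Q(\lambda,u)=\sum_i\int_{-\infty}^{u-\lambda\mu_i}p_0(x+se)\,ds
$$

is $C^1$ and strictly increasing in $u$. Along a solution, its derivative is $\sum_ip_0(z-\lambda y^i)(u'-\mu_i)=0$. This determines $u(\lambda)$. ∎

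### A.2 Single Visit

*Proof of Lemma 5.1.* Choose $\kappa>0$ and, for each vertex $y^j$, a unit vector $n_j$ with $\langle n_j,y^j-y^i\rangle\ge\kappa$ for all $i\ne j$. Put $g_i(\lambda)=z(\lambda)-\lambda y^i$. For each vertex $y^j$,

$$
\langle n_j,g_i-g_j\rangle\ge0,\qquad \frac d{d\lambda}\langle n_j,g_j\rangle\le-\kappa(1-w_j).
$$

On $[0,2]$ the path lies in a fixed bounded set. Admissibility therefore bounds all weights there from below by some $c_0>0$. Take $K=\max\{1,3/(\kappa c_0)\}$, and recall that $|g_i(1)-a_i|\le\varrho$.

In the first case,

$$
\langle n_j,g_i(\lambda)-a_j\rangle\ge\langle n_j,g_j(\lambda)-a_j\rangle\ge\kappa c_0K\varrho-\varrho\ge2\varrho.
$$

In the second case, since $a_j-a_i=y^i-y^j$,

$$
\langle n_i,a_j-g_i(\lambda)\rangle\ge\langle n_i,a_i-g_i(\lambda)\rangle\ge\kappa c_0K\varrho-\varrho\ge2\varrho.
$$

Both bounds imply the claim. ∎

### A.3 The Cascade of Shears

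*Proof of Lemma 5.2.* Call the coordinate changed by $S_k$ the *$k$-coordinate*. A *$k$-segment* is a nondegenerate line segment whose extent in that coordinate is at least its extent in the other one. Its *size* is $R^k$ times its extent in the $k$-coordinate. Call a probability law *$k$-spread* if it is a mixture of uniform laws on $k$-segments, with mean reciprocal size at most one.

We claim that $S_k$ sends $(k+1)$-spread laws to $k$-spread laws. The corners of $q$ are at the multiples of $1/2$. They cut a $(k+1)$-segment of size $\sigma$ into at most $2\sigma+2$ pieces, on each of which $S_k$ is affine.

A piece of size $\sigma'$ has probability $\sigma'/\sigma$. Its image has extent at least $(5R-1)R^{-k-1}\sigma'$ in the $k$-coordinate, and extent $R^{-k-1}\sigma'$ in the other. The image is thus a $k$-segment of size at least $4\sigma'$. The mean reciprocal size of the images is at most

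$$
\sum_{\text{pieces}}\frac{\sigma'}{\sigma}\cdot\frac1{4\sigma'}\le\frac12+\frac1{2\sigma}.
$$

Averaging over the mixture proves the claim.

Let $P$ be uniform on $[0,1]^2$ and let $s,s'$ be uniform on $[0,1]$, all independent. For even $n$, put $\Phi_n=S_0\circ\dots\circ S_{n-1}$ and

$$
U_n=\Phi_n\big(P+(R^{-n}s,0)\big),\qquad U_n'=\Phi_n\big(P+(R^{-n}s',0)\big).
$$

Each shear preserves Lebesgue measure on the torus, so both points are uniform modulo $\mathbb Z^2$. Given $P$, they are independent and have the same $0$-spread law. Their first coordinates therefore have conditional density at most one, and differ by less than $1/4$ with probability at most $1/2$. By symmetry,

$$
\mathbb P(U'_{n,1}-U_{n,1}\ge1/4)\ge1/4.
$$

Moreover, $\Pi(U_n)$ and $\Pi(U_n')$ are both within $O(R^{-n})$ of $P$.

The pairs $(U_n,U_n')$ are uniformly bounded. Let $(U,U')$ be a subsequential limit in law. Uniformity modulo $\mathbb Z^2$ passes to the limit, and so does the lower bound on the probability of a closed event. Continuity of $\Pi$ gives $\Pi(U)=\Pi(U')$.

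Finally, summing the displacements shows that $u-\Pi(u)\in[0,3]\times[0,3/R]$ for every $u$. This gives the bounds on $W$. ∎

### A.4 The Cascade Prior

*Proof of Proposition 5.4.*

**Step 1: size of the perturbation.** Suppose a function is bounded by $A$ and is $A/\varrho$-Lipschitz. Then its $\omega$-seminorm is at most $2A/\omega(\varrho)$. This follows from concavity at distances below $\varrho$ and from monotonicity at larger distances.

The function $\bar f/\gamma-1$ is bounded by $Cr$ and is $C$-Lipschitz. Its seminorm is therefore at most $Cr/\omega(r)$.

The $k$-th term of $(f-\bar f)/\gamma$ is bounded by $C\ell_k/T_k=C\delta\omega(\ell_k)$. By (4), its Lipschitz constant is at most

$$
C\Big(\frac1{T_k}+\frac{\ell_k}{T_k^2}+\frac{\ell_k}{rT_k}\Big)\le\frac{3C}{T_k}.
$$

Taking $\varrho=\ell_k$ bounds its seminorm by $C\delta$. At each point at most one term is nonzero, so the sum has seminorm at most $2C\delta$.

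In particular,

$$
|f/\gamma-1|\le C\big(r+\delta\omega(\ell)\big). \tag{6}
$$

The same bound holds for $|\int f-1|$. For small $r$ and $\eta$, normalization gives (a).

**Step 2: the local dynamics.** Put $s=\lambda-1$ and $\zeta=z-z_0-sm$. If $|s|\le Kr$ and $|\zeta|\le r$, the point

$$
z-\lambda y^i=a_i+\zeta-sb_i
$$

is within $K'r$ of $a_i$, where $\bar f=\gamma(a_i)$. Equation (1) then reads

$$
\frac{d\zeta}{ds}=\frac{H_1b_1+H_2b_2}{\Gamma+H_1+H_2},\qquad H_j=h_j(\zeta-sb_j)\ge0. \tag{7}
$$

The right side has norm at most $C\eta^2$. For small $\eta$, a path with $|\zeta_+|\le\eta r$ therefore has $|\zeta|\le2\eta r$ throughout $|s|\le Kr$.

Write $u_j=u_j(\zeta)$ and introduce the clock

$$
\tau=s-u_1-u_2.
$$

By (7), $d\tau/ds=\Gamma/(\Gamma+H_1+H_2)>0$. The function $-u_1(x)-u_2(x)$ equals $\tau$ at both $x=\zeta-sb_1$ and $x=\zeta-sb_2$. The two perturbations thus read the same clock, and both vanish unless $0<\tau<\tau_0$.

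In that range $|s|\le C\eta r$. For small $\eta$, it follows that $|\zeta-sb_j|\le r/2$, so both cutoffs equal one. Also, $\tau<0$ at $s=-Kr$ and $\tau>\tau_0$ at $s=Kr$. Hence (7) is exactly

$$
\frac{du_1}{d\tau}=\alpha_1(\tau,u_2),\qquad\frac{du_2}{d\tau}=\alpha_2(\tau,u_1),\qquad \frac{d\zeta^\perp}{d\tau}=0.
$$

During $[\tau_{k+1},\tau_k]$, this system applies $S_k$ to $u/\ell-\theta$. Following the path backward and using continuity at $\tau=0$, we obtain

$$
u\big|_{s=-Kr}=\ell\Big(\theta+\Pi\big(u(\zeta_+)/\ell-\theta\big)\Big). \tag{8}
$$

**Step 3: earlier and later times.** The difference $f-\bar f$ is supported within distance $r$ of $a_1$ and $a_2$, and $y^1,y^2$ are vertices. By Lemma 5.1 with $\varrho=r$, the path is an $\bar f$-path for $\lambda\le1-Kr$. Backward uniqueness of $\bar f$-paths gives

$$
z(0)=G_\theta(\zeta_+)\qquad\text{whenever }|\zeta_+|\le\eta r.
$$

Here $G_\theta$ is continuous and depends on $\zeta_+$ only through $\zeta_+^\perp$ and the right side of (8).

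In convex position, Lemma 5.1 also shows that the path is an $\bar f$-path for $\lambda\ge1+Kr$. Since $\bar f$-paths have constant $\zeta$ in the region of Step 2, this proves (b).

**Step 4: choosing the phase.** Let $Z$ be uniform on $B$ and independent of $(U,U')$. Put $Z'=Z+\xi$ and

$$
\Theta=u(Z)/\ell-U=u(Z')/\ell-U'\pmod{\mathbb Z^2}.
$$

By (4), both $Z$ and $Z'$ have norm at most $\eta r$ when $\eta$ is small. Since $\Pi(U)=\Pi(U')$ and $\Pi$ commutes with integer translations, $G_\Theta(Z)=G_\Theta(Z')$.

Given $(U,U')$, each of $Z,Z'$ has density at most $1/|B|$. Each of $U,U'$ is uniform modulo $\mathbb Z^2$. It follows that $\Theta$ is uniform and that both $(\Theta,Z)$ and $(\Theta,Z')$ have density at most $1/|B|$. We can therefore fix $\theta$ such that, conditionally on $\Theta=\theta$:

- both $Z$ and $Z'$ have density at most $1/|B|$;
- $G_\theta(Z)=G_\theta(Z')$ almost surely;
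- $L(Z)\ne L(Z')$ with probability at least $\mathbb E\Delta_L(\xi)/|B|$.

For any $F$, let $E=\{|\zeta|\le\eta r:L(\zeta)\ne F(G_\theta(\zeta))\}$. Whenever $L(Z)\ne L(Z')$, at least one of the two points lies in $E$. Thus $2|E|\ge\mathbb E\Delta_L(\xi)$.

Under any exact sampler, $\zeta_+$ has density at least $c$ on $\{|\zeta|\le\eta r\}$, by admissibility. This proves (5). ∎

### A.5 Branching and Non-Memorization

*Proof of Lemma 5.5.* Fix an exact sampler and let $F(x)$ be a most likely endpoint given $\phi_0=x$. By (ii), the conditional law of the endpoint is not a point mass on a set of $x$ of probability at least $\pi$. Almost every such $x$ starts two paths that end at different training points. Fix one such $x$.

Consider the disjoint closed balls $B_i(\lambda)=\{z:|z-\lambda y^i|\le\lambda M/3\}$. In $B_i(\lambda)$, admissibility gives

$$
w_j/w_i\le4e^{-\lambda^2M^2/6}\qquad(j\ne i).
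$$

Beyond some time $\lambda_*$, the velocity in $B_i(\lambda)$ therefore differs from $y^i$ by less than $M/3$. No solution can leave one of these balls after $\lambda_*$.

Kneser's theorem [18, Chapter II, Theorem 4.1] states that, for a bounded continuous field, the points reachable from $x$ at a given time form a compact connected set. At every large time $n$, this set meets two of the balls, so it contains a point outside all of them. A solution reaching that point stays outside all the balls during $[\lambda_*,n]$.

By the Arzelà–Ascoli theorem, a subsequence of these solutions converges locally uniformly to a solution on $[0,\infty)$. The limit satisfies $\operatorname{dist}(z/\lambda,\mathcal Y)\ge M/3$ for all $\lambda\ge\lambda_*$. Since $z/\lambda=\phi_t/t$ stays bounded as $t\to1$, this gives (2). ∎

### A.6 Failure Beyond the Osgood Threshold

*Proof of Theorem 4.2.* We choose $\delta$ small, then $r$, then $\ell$. Note that $r/\omega(r)\le\int_0^rd\varrho/\omega(\varrho)\to0$. By (3), condition (4) holds for all sufficiently small $\ell$. Proposition 5.4(a) then gives $\|p_0/\gamma-1\|_\omega\le\varepsilon$.

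**Part (i).** Take any $z_0$ and $L(\zeta)=\zeta$. Then $\mathbb E\Delta_L(\xi)\ge|B|/4$. By (5), $z(1+Kr)$ is not a function of $z(0)$ under any exact sampler.

For the truncated prior, we allow absolutely continuous solutions and any definition of the velocity where the marginal density vanishes. Under an exact sampler, almost every path has $z'\in\operatorname{conv}\mathcal Y$ at almost every time. Paths with $|\zeta_+|\le\eta r$ thus stay in a fixed bounded set during $[0,2]$. A sufficiently large truncation leaves (1) unchanged on that set and does not decrease the marginal density there. The proof of (5) applies unchanged.

**Parts (ii) and (iii).** Let $L_\gamma(z)$ be the endpoint of the path through $(1,z)$ for the Gaussian prior, and define $L_{\bar f}$ likewise. By Proposition 4.1, these functions take values in $\mathcal Y$ almost everywhere. Set them to zero elsewhere.

The Gaussian weights are invariant under translation by $\mathcal V^\perp$, so $L_\gamma$ depends only on the $\mathcal V$-component of $z$. It is not almost everywhere constant. Since $\mathbb R^d$ is connected, we can choose $z_0$ such that $L_\gamma$ is not almost everywhere constant on any neighborhood of $z_0$. Put $L(\zeta)=L_{\bar f}(z_0+\zeta)$. This function does not depend on $\ell$, $\theta$ or the chosen pair of vertices.

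*Claim. For small $r$, the function $L$ does not agree almost everywhere on $B$ with a function of the $\mathcal V^\perp$-component.*

Let $\lambda_1=1+2KK'r$. Let $\Psi$ be the $\bar f$-flow from time $1$ to $\lambda_1$, followed by the Gaussian flow back to time $1$. This is a locally bi-Lipschitz homeomorphism that preserves the $\mathcal V^\perp$-component. Lemma 5.1 with $\varrho=2K'r$ shows that $\bar f$-paths through $z_0+B$ at time $1$ obey the Gaussian equation after $\lambda_1$. Hence $L_{\bar f}=L_\gamma\circ\Psi$ on $z_0+B$.

Within distance $O(r)$ of $(1,z_0)$, both fields equal $m+O(r)$. Thus $\Psi^{-1}(z_0)=z_0+O(r^2)$, and $\Psi(z_0+B)$ is a neighborhood of $z_0$ for small $r$. If the claim failed, then near $z_0$ the function $L_\gamma$ would depend only on the $\mathcal V^\perp$-component, almost everywhere. It also depends only on the $\mathcal V$-component, so it would be almost everywhere constant near $z_0$. This contradiction proves the claim.

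Relabel the data so that $b_1,\dots,b_D$ is a basis of $\mathcal V$. Consider the construction for each ordered pair $(b_j,b_{j+1})$, with indices modulo $D$. Suppose that $\mathbb E\Delta_L(\xi)=0$ for all these pairs and all sufficiently small $\ell$. On the event $W_1\ge1/4$ we have $|W_2/W_1|\le12/13$. For each $j$, there are therefore $s_n\downarrow0$ and $|e_n|\le12/13$ such that

$$
L\big(\zeta+s_n(b_j+e_nb_{j+1})\big)=L(\zeta)\qquad\text{for almost every }\zeta\in B.
$$

Pass to a subsequence with $e_n\to e^{(j)}$. Integrating against a test function and dividing by $s_n$ shows that the distributional derivative of $L$ along $b_j+e^{(j)}b_{j+1}$ vanishes in $B$. These $D$ vectors form a basis of $\mathcal V$, because their coefficient matrix is strictly diagonally dominant. This contradicts the claim.

Some pair and some $\ell$ satisfying (4) therefore have $\pi:=c\,\mathbb E\Delta_L(\xi)>0$. By Proposition 5.4(b), under any exact sampler the endpoint equals $L(\zeta_+)$ almost surely on $\{|\zeta_+|\le\eta r\}$. Inequality (5) gives (ii), and Lemma 5.5 gives (iii). ∎

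### A.7 Failure from Most Noise Samples

*Proof of Theorem 4.3.* Start with an equilateral triangle $\mathcal Y\subset\mathbb R^2$ centered at the origin. Take

$$
z_0=0,\qquad\omega(\varrho)=\sqrt\varrho,\qquad\delta=1,\qquad\ell=r^{5/2}.
$$

Then $\tau_0\le Cr^{5/4}$, so (4) holds for small $r$.

The function $\bar f$ has all the symmetries of the triangle. By uniqueness, its flow preserves the three mirror lines and the six sectors between them. The closure of each sector contains exactly one training point. Hence $L=L_{\bar f}$ is almost everywhere the nearest training point, and its three regions are separated by rays at angles of $120^\circ$.

Any vector $e$ has a component of size at least $|e|/2$ normal to one of these rays. Sweep the middle third of that ray's intersection with $B$ along $-e$. When $|e|/r$ is small, the resulting parallelogram shows that $\Delta_L(e)\ge cr|e|$. Also $\mathbb E|\xi|\ge c\ell$. Proposition 5.4 and Lemma 5.5 thus give a planar prior $p$ for which noise starts a path satisfying (2) with probability at least

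$$
cr\ell=cr^{7/2}.
$$

By (6), $|f/\gamma-1|\le Cr$, and this function is supported on a set of area at most $Cr^2$. Consequently $\chi^2(p\,\|\,\gamma)\le Cr^4$.

Now take the prior $p^{\otimes n}$ and the dataset $\mathcal Y^n\subset\mathbb R^{2n}$, with $n=\lceil r^{-15/4}\rceil$. This prior is positive and $\frac12$-Hölder. The dataset lies on a sphere and has the same minimum distance $M$. As $r\to0$,

$$
\chi^2(p^{\otimes n}\,\|\,\gamma)\le(1+Cr^4)^n-1\longrightarrow0.
$$

The weights factorize, so (1) splits into $n$ planar equations. A path satisfies (2) as soon as one of its blocks does. The probability that the noise starts such a path is at least $1-(1-cr^{7/2})^n$, which tends to one. ∎

### A.8 Learned Flows

*Proof of Corollary 4.4.* Suppose that $\hat\phi_t^n(X_0)\to F(X_0)$ in probability along a subsequence. On each interval $[0,T]$ with $T<1$, the field $v^*$ has linear growth. By local uniform convergence, learned paths from a bounded set have uniformly bounded positions and speeds on $[0,T]$ for large $n$. Their laws are therefore tight for locally uniform convergence.

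The integral form of the ODE and the marginals both pass to a further subsequential limit. This limit is an exact sampler with $\phi_t=F(\phi_0)$ almost surely.

Since $t\ge2/3$, we have $\lambda\ge2\ge1+Kr$. By Proposition 5.4(b), on $\{|\zeta_+|\le\eta r\}$ the backward $\bar f$-flow recovers $\zeta_+$ from $\phi_t$, and hence from $\phi_0$. This contradicts (5), whose right side is positive for the prior chosen in Appendix A.6. ∎
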